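# The Price of Beating the Degree Barrier in Online Strategic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much randomization can help a learner who classifies strategic agents online. Ahmadi, Blum and Yang showed that on manipulation graphs of degree $\Delta$, a deterministic learner can make $O(\Delta\cdot\mathsf{OPT}+\Delta\ln|\mathcal H|)$ mistakes and cannot avoid the factor $\Delta$ on $\mathsf{OPT}$. Known randomized learners remove this factor, but pay an additive term that is polynomial in the horizon $T$ or in $|\mathcal H|$. We show that on directed graphs this payment is unavoidable. For every out-degree $\Delta\ge2$, a randomized learner whose factor is at most $(1-\varepsilon)\Delta$ needs an additive term $\widetilde\Omega_\varepsilon(\sqrt{T\ln|\mathcal H|})$. This matches the additive term that already suffices for factor $1$.

We then turn to undirected graphs, where the price is quadratic in the degree. We give a randomized algorithm that makes $(1+\varepsilon)\mathsf{OPT}+O_\varepsilon(\Delta^2\ln|\mathcal H|)$ expected mistakes at every horizon. Using projective planes, we prove that every constant factor requires an additive term $\widetilde\Omega(\Delta^2\ln|\mathcal H|)$, although $O(\Delta\ln|\mathcal H|)$ mistakes suffice in the realizable case. All of our lower bounds apply to improper learners.

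## 1 Introduction

In *strategic classification*, the people being classified adjust their features in order to be accepted (Hardt et al., 2016). A job applicant who knows how résumés are screened can rewrite hers without becoming any more qualified. For an online learner, this also hides information. When an applicant is accepted, the learner sees only the rewritten résumé, and may be unable to tell which other screening rules would have accepted her.

Ahmadi, Blum and Yang (2023) study this problem when the feasible changes form a *manipulation graph* of degree $\Delta$. Their biased weighted majority vote makes at most $e(\Delta+2)(\mathsf{OPT}+\ln|\mathcal H|)$ mistakes, where $\mathsf{OPT}$ is the loss of the best hypothesis in a class $\mathcal H$. On directed graphs the same bound holds with the out-degree as $\Delta$. They prove that deterministic learners must lose a factor $\Delta$ on $\mathsf{OPT}$, and that learners who hide their random choices from the agents can be made to lose a factor $\Omega(\Delta)$. In contrast, a learner who samples a classifier and reveals it can make $\mathsf{OPT}+o(T)$ mistakes.

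These two guarantees are incomparable. The deterministic bound does not grow with $T$, so it is far better on a long sequence that some hypothesis classifies well. Without manipulation there is no need to choose between them, since exponential weights makes $(1+\varepsilon)\mathsf{OPT}+O(\varepsilon^{-1}\ln|\mathcal H|)$ mistakes. It is natural to hope that a randomized strategic learner could achieve
$$O(\mathsf{OPT}+\Delta\ln|\mathcal H|).$$

In this paper we show that it cannot, and we determine the additive cost of a constant factor up to logarithms. If only the out-degree is bounded, the deterministic barrier holds for randomized learners too, with the same leading constant, until the number of mistakes reaches about $\sqrt{T\ln|\mathcal H|}$. If the graph is undirected, the barrier can be removed at a cost independent of $T$, but that cost is about $\Delta^2\ln|\mathcal H|$. Section 3 describes the results in more detail.

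### 1.1 Related Work

Manipulation graphs were introduced by Zhang and Conitzer (2021) and brought to the online setting by Ahmadi et al. (2023). The latter paper asks for randomized regret bounds that depend on the graph, for instance through its degree. Cohen et al. (2024) and Ahmadi, Yang and Zhang (2024) extend the deterministic theory to infinite classes.

The closest work is that of Hutton, Melrod and Shao (2026). They obtain the optimal worst-case regret $O(\sqrt{T\ln|\mathcal H|})$, and show that proper learners cannot attain it. They also prove that randomized learners need $\Omega(\min\{\sqrt{dT},d\Delta\})$ mistakes in the realizable case, where $d$ is the Littlestone dimension. This lower bound is at most linear in $\Delta$ and places no restriction on the coefficient of $\mathsf{OPT}$, so it is consistent with the hope above. We borrow from their construction the idea of adding agents whose only purpose is to punish exploratory classifiers.

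Shao, Xie and Yang (2025) obtain deterministic realizable bounds involving the product of the in-degree and the out-degree. In their model this product arises because rejected agents may move. We keep the standard rule that rejected agents stay put, under which the realizable bound is linear in $\Delta$.

Our question is also related to first-order regret bounds. For contextual bandits with $K$ actions, policy class $\Pi$, and a bound $L^*$ on the optimal loss, Allen-Zhu, Bubeck and Li (2018) obtain regret $O(\sqrt{KL^*\ln(|\Pi|T)}+K\ln(|\Pi|T))$. Our lower bounds rule out an analogue with $\Delta$ in place of $K$.

Several of our tools are classical. The directed construction uses the long code, as in hardness proofs for hypergraph vertex cover (Dinur et al., 2005). The undirected construction uses projective planes to enforce mutual exclusion (Maekawa, 1985), a Johnson-type counting bound, a stationary distribution in the spirit of Blum and Mansour (2007), and random concentrators (Pinsker, 1973).

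## 2 Model

### 2.1 Manipulation Graph

Let $G=(\mathcal X,\mathcal E)$ be a known graph, and let $N[u]$ consist of $u$ and its out-neighbors. A classifier $h:\mathcal X\to\{\pm1\}$ *accepts* $u$ if it is positive somewhere on $N[u]$, and *rejects* $u$ otherwise. An agent is a pair $(u,y)$ of a vertex and a label. She stays at $u$ if $h(u)=+1$ or if $h$ rejects $u$. Otherwise she moves to a positive out-neighbor.

We consider two ways of choosing among positive neighbors.

- Under *arbitrary tie-breaking*, the adversary chooses after seeing $h$. This is the standard model as formalized by Shao et al. (2025), and it is our default.
- Under *fixed tie-breaking*, the agent takes the first positive neighbor in a known order on $\mathcal X$.

Whether $h$ errs on an agent does not depend on this choice.

### 2.2 Strategic Classification

We use the randomized algorithms model of Ahmadi et al. (2023). In round $t$, the learner chooses a distribution over classifiers, which need not belong to the finite class $\mathcal H$. The adversary then chooses $(u_t,y_t)$. A classifier $h_t$ is drawn and revealed, the agent moves to $v_t$, and the learner observes $(v_t,y_t)$.

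**Learner's Objective:** Let $\mathsf{loss}_t(h)=1$ if $h$ accepts $u_t$ and $y_t=-1$, or if $h$ rejects $u_t$ and $y_t=+1$. Let $\mathsf{loss}_t(h)=0$ otherwise. Define
$$\mathsf{Mistake}=\sum_{t=1}^T\mathsf{loss}_t(h_t),\qquad \mathsf{OPT}=\min_{h\in\mathcal H}\sum_{t=1}^T\mathsf{loss}_t(h).$$
A learner has a *$(c,A)$-guarantee* at horizon $T$ if, against every adversary,
$$\mathbb E[\mathsf{Mistake}]\le c\cdot\mathbb E[\mathsf{OPT}]+A.$$
In all of our lower bounds, the sequence of agents is drawn in advance from a distribution that the learner knows.

## 3 Overview of Results

| Graph | Factor $c$ | Upper bound on $A$ | Lower bound on $A$ |
|---|---|---|---|
| Out-degree $\Delta$ | $(1+\varepsilon)(\Delta+2)$ | $O(\Delta\ln\lvert\mathcal H\rvert)$, Ahmadi et al. (see Remark 4.4) | $\widetilde\Omega(\Delta\ln\lvert\mathcal H\rvert)$, Hutton et al. |
| Out-degree $\Delta$ | $1\le c\le(1-\varepsilon)\Delta$ | $O(\sqrt{T\ln\lvert\mathcal H\rvert})$, Hutton et al. | $\widetilde\Omega(\sqrt{T\ln\lvert\mathcal H\rvert})$, **Corollary 4.3** |
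| Undirected, fixed ties | $1+\Theta(1/\ln\Delta)$ | $\widetilde O(\Delta^2\ln\lvert\mathcal H\rvert)$, **Theorem 5.5** | $\widetilde\Omega(\Delta^2\ln\lvert\mathcal H\rvert)$, **Proposition 5.2** |
| Undirected | any constant $c>1$ | $O(\Delta^2\ln\lvert\mathcal H\rvert)$, **Theorem 5.5** | $\widetilde\Omega(\Delta^2\ln\lvert\mathcal H\rvert)$, **Theorem 5.3** |

*Table 1: The worst-case additive term of a $(c,A)$-guarantee. Here $\varepsilon$ is a constant, and tildes hide factors polylogarithmic in $\Delta$ and, in the second row, in $T$.*

**Directed Graphs:** There is a sharp threshold between $c=\Delta$ and $c=\Delta+2$. Above it, the deterministic algorithm has a nearly optimal additive term. Below it, the additive term is nearly as large as it is for $c=1$. The lower bound holds with fixed tie-breaking, and already for $\Delta=2$.

**Undirected Graphs:** Here a reported vertex has only $\Delta+1$ possible origins. We use this to obtain a factor $1+\varepsilon$ with no dependence on $T$, which gives a degree-dependent guarantee of the kind Ahmadi et al. (2023) asked for. The exponent $2$ in its additive term cannot be lowered, even if the factor is relaxed to $\Delta^{o(1)}$ and the additive term may grow polylogarithmically in $T$.

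## 4 Directed Graphs

### 4.1 Information per Mistake

Each of our adversaries hides a good hypothesis and ensures that the learner can learn about it only by making mistakes. We begin with a lemma that turns this property into a lower bound.

Let $\mathcal H=\{h^\theta:\theta\in\Theta\}$. Suppose each $\theta$ has an *environment*, meaning a distribution over agents together with a tie-breaking rule. Let $P^h_\theta$ be the law of the observation $(v,y)$ when classifier $h$ is used in environment $\theta$. Write $\mathbb E_\theta$ for the uniform average over $\Theta$, and $\mathrm{TV}$ for total variation distance.

We call the instance *$(\rho,\kappa,\omega)$-hard* if there are reference laws $P_0^h$ on $\mathcal X\times\{\pm1\}$ with the following properties, where $\mathrm{err}(h)=P_0^h[h(v)\ne y]$.

1. For every classifier $h$, $\mathrm{err}(h)\ge\rho$.
2. For every classifier $h$, $\mathbb E_\theta\,\mathrm{TV}(P^h_\theta,P^h_0)\le\kappa\cdot\mathrm{err}(h)$.
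3. In environment $\theta$, the hypothesis $h^\theta$ errs with probability at most $\omega\rho$.

**Lemma 4.1.** *Take $d$ disjoint copies of a $(\rho,\kappa,\omega)$-hard instance, with the class $\mathcal H^d$ that uses one hypothesis on each copy. Let $T=dT_0$, and suppose $B=\rho T_0\ge1$. There is an adversary against which every learner satisfies*
$$\mathbb E[\mathsf{Mistake}]\ge(1-4\kappa B)\,dB,\qquad \mathbb E[\mathsf{OPT}]\le\omega\, dB.$$

*Proof.* Draw $\theta_1,\dots,\theta_d$ independently and uniformly. In the $j$th block of $T_0$ rounds, send independent agents from environment $\theta_j$ on copy $j$. Property 3 gives the bound on $\mathsf{OPT}$. The history before block $j$ is independent of $\theta_j$, so it can be treated as internal randomness of the learner. It therefore suffices to consider $d=1$.

In a *reference run*, feed the learner observations drawn from $P_0^{h_t}$. This run is independent of $\theta$. For its classifiers, write $a_t=\mathrm{err}(h_t)$ and $e_t=\mathrm{TV}(P_\theta^{h_t},P_0^{h_t})$. Let $T'$ be the first time at which $\sum_{t\le T'}a_t\ge B$. Property 1 gives $T'\le T_0$. The sum at time $T'$ is at most $B+1$, so Property 2 gives
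$$\mathbb E\sum_{t\le T'}e_t\le\kappa(B+1).$$

Couple the real run to the reference run by sharing the learner's randomness, and by coupling the observations maximally until they first differ. The probability of a difference by time $T'$ is at most $\kappa(B+1)$. If there is no difference before round $t$, the real learner errs in that round with conditional probability at least $a_t-e_t$. Hence
$$\mathbb E[\mathsf{Mistake}]\ge B\big(1-\kappa(B+1)\big)-\kappa(B+1)=B-\kappa(B+1)^2\ge B-4\kappa B^2.\qquad\square$$

### 4.2 Lower Bound

In our construction, a typical hypothesis is positive on exactly one of an agent's $\Delta$ neighbors. The hidden hypothesis is positive on all of them with probability $1/\Delta$, and on none otherwise. It therefore accepts such agents about $\Delta$ times less often, yet it looks typical on any single neighbor. An agent who moves reveals only a single neighbor.

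**Theorem 4.2.** *Let $\Delta\ge2$ and $d,T_0\ge1$ be integers, let $\varepsilon\in(0,1)$, and let $1\le B\le\sqrt{\varepsilon T_0}/4$. There are a directed graph of maximum out-degree $\Delta$, a class with $\ln|\mathcal H|\le d\ln(\Delta^2T_0^4)$, and an oblivious adversary with fixed tie-breaking, such that at horizon $T=dT_0$ every learner satisfies*
$$\mathbb E[\mathsf{Mistake}]\ge(1-\varepsilon)\,dB,\qquad \mathbb E[\mathsf{OPT}]\le(1+\varepsilon)\,\frac{dB}{\Delta}.$$

*Proof.* Set
$$\rho=\frac B{T_0}\le\frac1{16},\qquad \delta=\frac{\varepsilon\rho}\Delta,\qquad n=\Big\lceil\frac{\Delta}{\delta\rho^2}\Big\rceil\le\Delta^2T_0^4.$$
We construct a $(\rho,4\rho,(1+\varepsilon)/\Delta)$-hard instance with $n$ hypotheses. Since $16\rho B\le\varepsilon$, Lemma 4.1 then gives the theorem.

**The graph and the class.** There is a *target* $(a,Z)$ for every $a\in[\Delta]$ and $Z\subseteq[n]$. For every tuple $X=(X_1,\dots,X_\Delta)$ of subsets of $[n]$, there is a *source* $u_X$ with arcs to $(1,X_1),\dots,(\Delta,X_\Delta)$. There is also a *trap* $w_X$ with a single arc to $u_X$. Ties are broken toward smaller $a$. For $i\in[n]$, hypothesis $h^i$ is positive exactly on the targets $(a,Z)$ with $i\in Z$.

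**The environments.** Define a distribution $Q$ on tuples by treating each $i\in[n]$ independently. Mark $i$ with probability $\delta$.

- An unmarked $i$ is placed in exactly one set $X_a$, chosen uniformly.
- A marked $i$ is placed in all $\Delta$ sets with probability $1/\Delta$, and in none otherwise.

Let $Q_i$ be $Q$ conditioned on $i$ being marked. Environment $i$ sends:

- with probability $\rho$, the agent $(u_X,-1)$ with $X\sim Q_i$;
- with probability $(1-\rho)/2$, the agent $(u_X,+1)$ with $X\sim Q$;
- with probability $(1-\rho)/2$, the agent $(w_X,-1)$ with $X\sim Q$.

The reference law is obtained by replacing $Q_i$ with $Q$. Hypothesis $h^i$ errs with probability at most $\rho/\Delta+\delta=(1+\varepsilon)\rho/\Delta$, which is Property 3.

**The cost of exploration.** Fix a classifier $h$. Let $m$ be the probability under $Q$ that an agent at $u_X$ stays put. If she stays put, then either $h$ rejects $u_X$ and errs on $(u_X,+1)$, or $h(u_X)=+1$ and $h$ errs on $(w_X,-1)$. If she moves, then $h$ errs on $(u_X,-1)$. Therefore
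$$\mathrm{err}(h)\ge\rho(1-m)+\tfrac{1-\rho}2\,m\ge\max\{\rho,\;m/3\}.\tag{1}$$
This gives Property 1.

**The information in a reported target.** For $v=(a,Z)$, let $F_v$ be the event that an agent at $u_X$ moves to $v$. Note that $F_v\subseteq\{X_a=Z\}$. Let $\xi_i$ indicate that $i$ is marked, so that
$$Q_i(F_v)-Q(F_v)=\mathbb E_Q[\mathbf 1_{F_v}(\xi_i-\delta)]/\delta.$$
An element lies in $X_a$ with probability $1/\Delta$ whether or not it is marked. Thus, conditioned on $X_a=Z$, the $\xi_i$ are still independent Bernoulli$(\delta)$ variables. Bessel's inequality in this conditional space gives
$$\sum_{i=1}^n\big(Q_i(F_v)-Q(F_v)\big)^2\le\frac{Q(X_a=Z)\,Q(F_v)}\delta.$$
We have $\sum_{(a,Z)}Q(X_a=Z)=\Delta$ and $\sum_vQ(F_v)\le1$. Two applications of Cauchy–Schwarz yield
$$\frac1n\sum_i\sum_v|Q_i(F_v)-Q(F_v)|\le\sum_{v=(a,Z)}\sqrt{\frac{Q(X_a=Z)\,Q(F_v)}{\delta n}}\le\sqrt{\frac\Delta{\delta n}}\le\rho.$$

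Total variation distance is the total amount by which the reference probabilities exceed the true ones. Only agents of the first type contribute, and under $Q$ they report a source with probability $m$. By (1),
$$\mathbb E_i\,\mathrm{TV}(P_i^h,P_0^h)\le\rho(m+\rho)\le4\rho\cdot\mathrm{err}(h).$$
This is Property 2. $\square$

**Corollary 4.3.** *Let $\Delta\ge2$, $d\ge1$, $\varepsilon\in(0,1/4)$, and $T=dT_0$ with $T_0\ge16/\varepsilon$. There is an instance of out-degree $\Delta$ with $\ln|\mathcal H|=O(d\ln(\Delta T))$ on which every $(c,A)$-guarantee with $c\le(1-4\varepsilon)\Delta$ has*
$$A\ge\tfrac12\,\varepsilon^{3/2}\sqrt{dT}.$$

*Proof.* Take $B=\sqrt{\varepsilon T_0}/4$ in Theorem 4.2. Then $A\ge\big(1-\varepsilon-(1-4\varepsilon)(1+\varepsilon)\big)dB\ge2\varepsilon dB$. $\square$

**Remark 4.4.** The threshold $\Delta$ is correct up to an additive $2$. Run the biased weighted majority vote of Ahmadi et al. (2023) with penalty factor $1/(1+\varepsilon)$. Their analysis shows that each mistake penalizes at least a $1/(\Delta+2)$ fraction of the weight, and that only erring hypotheses are penalized. Hence
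$$(1+\varepsilon)^{-\mathsf{OPT}}\le|\mathcal H|\Big(1-\frac{\varepsilon}{(1+\varepsilon)(\Delta+2)}\Big)^{\mathsf{Mistake}},$$
which gives $\mathsf{Mistake}\le(1+\varepsilon)(\Delta+2)(\mathsf{OPT}+\varepsilon^{-1}\ln|\mathcal H|)$.

## 5 Undirected Graphs

The targets in Theorem 4.2 have enormous in-degree, so undirected graphs need different constructions. We first show how to force the learner to meet every set in a given family. We then prove the lower bound, and finally give the matching algorithm.

### 5.1 Forcing the Learner to Play a Cover

A *set system* consists of a finite set $V$ of targets, two finite lists of nonempty subsets of $V$ called *guards* and *tests*, and, for each $\theta\in\Theta$, a set $S^\theta\subseteq V$ and a distribution $\nu_\theta$ over tests. A *cover* is a subset of $V$ that meets every guard.

We build an undirected graph by adding the following vertices to $V$.

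- Each test has a source adjacent to its targets.
- Each guard has two sources $g,g'$, both adjacent to its targets, and a vertex $g''$ adjacent only to $g'$.
- Each source has a trap adjacent only to that source.

Hypothesis $h^\theta$ is positive exactly on $S^\theta$ and on all vertices $g''$. Agents at $g$ and $g'$ break ties by one fixed order in which the vertices $g''$ come last. A source has degree at most the size of its set plus $2$. A target has one edge for each test and two edges for each guard that contains it.

**Lemma 5.1.** *Let $a,\kappa\in(0,1]$, and suppose the following hold.*

*(a) Each guard is disjoint from $S^\theta$ for at most a $\kappa/2$ fraction of the $\theta$.*

*(b) A test drawn from $\nu_\theta$ meets $S^\theta$ with probability at most $\omega a$.*

*(c) For every cover $S$, there is a distribution $\pi_S$ on vertices with $\pi_S(S)\ge a$, and there are tie-breaking rules for the tests, one for each $\theta$, such that $\mathbb E_\theta\,\mathrm{TV}(\pi_{S,\theta},\pi_S)\le\kappa a$. Here $\pi_{S,\theta}$ is the law of the vertex reported from the source of a test drawn from $\nu_\theta$, when the positive region is $S$.*

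*Let $C$ be the number of guards plus the number of sources. Then the instance is $(\rho,\kappa,\omega)$-hard for every $0<\rho\le\kappa a/(4C)$.*

*Proof.* Define $C$ agents, called *checks*: the agent $(g,+1)$ for each guard, and the agent $(w,-1)$ for each trap $w$. Let $\rho'=\rho/a\le\kappa/(4C)$.

With probability $\rho'$, environment $\theta$ sends a negative agent at the source of a test drawn from $\nu_\theta$. Otherwise it sends a uniform check, except that it replaces $(g,+1)$ by $(g',+1)$ whenever that guard is disjoint from $S^\theta$. Hypothesis $h^\theta$ errs only on tests, so (b) gives Property 3.

Fix $h$, and let $e$ be the number of checks on which it errs. If $e=0$, then $h$ is negative on all sources and traps, and its positive targets form a cover $S$. In this case the tests break ties as in (c).

With probability $1-\rho'$, the reference observation is that of a uniform check, with no replacement of $g$ by $g'$. With probability $\rho'$ it is $(v,-1)$, where $v\sim\pi_S$ if $e=0$, and $v$ is an arbitrary fixed vertex if $e>0$.

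Agents at $g$ and $g'$ report the same target unless $h$ errs on $(g,+1)$ or on one of their two traps. So their reports differ for at most $e$ guards. There are two cases.

1. If $e=0$, then $\mathrm{err}(h)\ge\rho'a=\rho$. Only the tests contribute to the total variation distance. By (c), their average contribution is at most $\rho'\kappa a\le\kappa\cdot\mathrm{err}(h)$.
2. If $e>0$, then $\mathrm{err}(h)\ge(1-\rho')e/C\ge1/(2C)\ge2\rho'/\kappa\ge\rho$. The tests contribute at most $\rho'$. By (a), the checks contribute on average at most $(\kappa/2)(1-\rho')e/C$. Each contribution is at most $(\kappa/2)\,\mathrm{err}(h)$.

Properties 1 and 2 hold in both cases. $\square$

A first application shows that the exponent $2$ is necessary for factors close to $1$, even with fixed tie-breaking.

**Proposition 5.2.** *For all sufficiently large $\Delta$, there is a factor $c=1+\Theta(1/\ln\Delta)$ with the following property. For every $d\ge1$ and $T_0\ge\Delta^6$, there is an undirected instance of degree at most $\Delta$, with $|\mathcal H|\le\Delta^{2d}$ and fixed tie-breaking, on which every $(c,A)$-guarantee at horizon $dT_0$ has $A=\Omega(d\Delta^2/\ln^2\Delta)$.*

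*Proof.* Let $r$ be the largest integer with $n=\binom{2r}r\le\Delta^2/9$. Then $n\ge\Delta^2/36$ and $r=\Theta(\ln\Delta)$. Put $w=\lceil\sqrt n\rceil$ and $V=[2r]\times[w]$.

Let $\Theta$ be the family of $r$-subsets of $[2r]$, with $S^\theta=\theta\times[w]$. The tests are the rows $\{i\}\times[w]$, and every $\nu_\theta$ is uniform. Assign each $r$-subset $I$ a column $\phi(I)$, using each column at most $w$ times, and make $I\times\{\phi(I)\}$ a guard. All degrees are at most $\max\{2w+1,r+2\}\le\Delta$.

Each guard is missed by exactly one $S^\theta$. Every cover meets at least $r+1$ rows, whereas $S^\theta$ meets $r$. Under fixed tie-breaking, $\pi_{S,\theta}$ does not depend on $\theta$. Thus Lemma 5.1 applies with
$$\kappa=\frac2n,\qquad a=\frac{r+1}{2r},\qquad\omega=\frac r{r+1},\qquad C\le4n.$$
Take $B=n/(32(r+1))$ and $\rho=B/T_0$. This value of $\rho$ is allowed because $T_0\ge n^3$. For $c=1+1/(2r)$, Lemma 4.1 gives
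$$A\ge dB(1-4\kappa B-c\omega)=\frac{dB}{4(r+1)}=\frac{dn}{128(r+1)^2}.\qquad\square$$

### 5.2 Lower Bound

In Proposition 5.2, a cover is only slightly worse than a hypothesis. To rule out large factors, we must send agents chosen so that the hidden hypothesis rejects them, and we must keep their reports from revealing that hypothesis.

**Theorem 5.3.** *There is an absolute constant $c_0>0$ such that the following holds. Let $c\ge1$ and $\Delta\ge2$ satisfy $c_0\Delta^2\ge c^{10}\ln^2\Delta$. For every $d\ge1$ and $T_0\ge\Delta^6$, there is an undirected instance of degree at most $\Delta$, with $|\mathcal H|\le\Delta^{2d}$, on which every $(c,A)$-guarantee at horizon $dT_0$ has*
$$A\ge c_0\,\frac{d\,\Delta^2}{c^{10}\ln^2\Delta}.$$

The hypotheses will be the lines of a projective plane, and most tests will be points of the hidden line. The guards force the learner to name a point on every line. A point is rejected only if all lines through it name it. Since any two points share a line, a cover rejects at most one point. A hypothesis, however, rejects every point of its own line, by violating the guards of that line alone.

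An accepted point reports a line through itself. The lines through the points of the hidden line include every other line exactly once, whichever line is hidden. This lets the adversary make the reports uninformative. A small fraction of decoy agents corrects the remaining imbalance.

We use the following parameters. Let $K\ge40$ be an integer, and let $p$ be a prime with $s=p+1\ge4K$. The projective plane of order $p$ has $n=p^2+p+1\in[s^2/2,s^2]$ points and $n$ lines. Each line has $s$ points, and each point is on $s$ lines. Set
$$k=2K^2,\qquad L=\lceil12K^2\ln n\rceil,\qquad q=\lceil4sL/K\rceil,\qquad\alpha=\frac q{sL}\in\Big[\frac4K,\frac5K\Big].$$
A *slot* is a pair $(\ell,j)$ of a line $\ell$ and an index $j\in[L]$. The next lemma is a routine use of the probabilistic method, and we prove it in Appendix A.1.

**Lemma 5.4.** *(i) There are maps $f_1,\dots,f_L$ from points to $[k]$ such that any two distinct points agree under at most $L/K^2$ of them.*

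*(ii) There are sets $\Gamma_1,\dots,\Gamma_{2q}$, each of at most $sL$ slots, such that any $q$ distinct slots can be matched to $q$ distinct indices $i$, with each slot lying in its matched set $\Gamma_i$.*

*Proof of Theorem 5.3.* Let $K=\lceil40c\rceil$. By Bertrand's postulate, choose $p$ so that
$$\frac\Delta{200K^4\ln\Delta}\le s\le\frac\Delta{60K^4\ln\Delta}.$$
If $c_0$ is small enough, this is possible and gives $s\ge4K$.

**The set system.** The targets are a *sink* $z$ and the triples $(\ell,j,b)$, where $(\ell,j)$ is a slot and $b\in[k]$. The guards are $\{z\}$ and, for each slot, the set of its $k$ targets. There are two kinds of tests.

- For each point $x$, the *applicant* $x$ is the set $\{(\ell,j,b):\ell\ni x,\ j\in[L],\ b\ne f_j(x)\}$.
- For each $i\in[2q]$, the *decoy* $i$ is the set $\{z\}\cup(\Gamma_i\times[k])$.

Since $L\le25K^2\ln\Delta$, every degree in the resulting graph is at most $sLk+2\le\Delta$.

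Let $\Theta$ be the set of lines. For a line $\theta$, define
$$S^\theta=\{z\}\cup\{(\ell,j,f_j(\ell\cap\theta)):\ \ell\ne\theta,\ j\in[L]\}.$$
The distribution $\nu_\theta$ gives probability $(1-2\alpha)/s$ to each applicant $x\in\theta$, and probability $1/(sL)$ to each decoy.

We verify the conditions of Lemma 5.1 with
$$a=1,\qquad\kappa=K^2/n,\qquad\omega=2\alpha.$$
Condition (a) holds because $S^\theta$ misses only the guards on line $\theta$. If $x\in\theta$, then every other line through $x$ meets $\theta$ at $x$. So $S^\theta$ is disjoint from applicant $x$, which gives (b).

For (c), fix a cover $S$. It contains $z$. For each slot, choose a target $(\ell,j,\sigma_{\ell j})\in S$, and identify the slot with this target. A slot $(\ell,j)$ is *open* to a point $x\in\ell$ if $\sigma_{\ell j}\ne f_j(x)$. Applicant $x$ may report any slot open to it. Decoy $i$ may report $z$ or any slot of $\Gamma_i$.

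**Step 1: each line blocks about one point.** We claim that each line $\ell$ has a probability distribution $\beta_\ell$ on its points such that, for all $x\in\ell$,
$$\text{the fraction of slots of $\ell$ open to $x$ is at least }(1-1/K)(1-\beta_\ell(x)).\tag{2}$$
Let $b(x)$ be the fraction that is not open. Let $X=\{x\in\ell:b(x)>1/K\}$ and $r=|X|$. If $r=0$, any distribution works. Otherwise, let $m_j$ count the points $x\in X$ with $f_j(x)=\sigma_{\ell j}$. The average of the $m_j$ is $\bar m=\sum_{x\in X}b(x)$. By convexity and Lemma 5.4(i),
$$\bar m(\bar m-1)\le\frac1L\sum_jm_j(m_j-1)\le\frac{r(r-1)}{K^2}.$$
Since $1+(r-1)/K\ge r/K$, this forces $\bar m\le1+(r-1)/K$. Equivalently, $\sum_{x\in X}(b(x)-1/K)\le1-1/K$. We can therefore choose a distribution with $\beta_\ell(x)\ge(b(x)-1/K)/(1-1/K)$ for all $x\in\ell$, which is (2).

**Step 2: choosing the reference law.** Let $\Lambda$ be the set of distributions $\lambda$ on points with $\lambda(x)\le1/K$ for all $x$. For $\lambda\in\Lambda$, write $\lambda(\ell)=\sum_{x\in\ell}\lambda(x)$, and define
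$$\tau(\ell)=\frac{\lambda(\ell)}s,\qquad F(x)=\sum_{\ell\ni x}\tau(\ell)\beta_\ell(x),\qquad \bar F(x)=\min\{F(x),1/K\}.$$
Both $\tau$ and $F$ are probability distributions. Consider the map
$$\lambda\mapsto \bar F+\frac{1-\sum_x\bar F(x)}{n/K-\sum_x\bar F(x)}\Big(\frac1K-\bar F\Big).$$
Since $n>K$, it is continuous and sends $\Lambda$ into itself. By Brouwer's theorem it has a fixed point $\lambda$, which satisfies $\lambda\ge\bar F$. Fix this $\lambda$, and set
$$\pi_S(z)=\alpha,\qquad\pi_S(\ell,j)=(1-\alpha)\,\frac{\tau(\ell)}L\le\frac1{sL}.$$

Call a point *overloaded* if $F(x)>1/K$. There are fewer than $K$ overloaded points, and all other points satisfy $F(x)\le\lambda(x)$.

Call a line *heavy* if $\lambda(\ell)>2/K$. On a heavy line, the sum of $\lambda(x)\lambda(x')$ over ordered pairs of distinct points is at least $\lambda(\ell)(\lambda(\ell)-1/K)>2/K^2$. Each pair lies on only one line, and the sum over all pairs is at most $1$. So there are at most $K^2/2$ heavy lines.

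**Step 3: routing the applicants.** Suppose $\theta$ is not heavy and $x\in\theta$ is not overloaded. Every other point lies on exactly one line through $x$, so $\sum_{\ell\ni x}\tau(\ell)=(1+p\lambda(x))/s$. Therefore
$$\sum_{\ell\ni x,\ \ell\ne\theta}\tau(\ell)(1-\beta_\ell(x))\ge\frac{1+p\lambda(x)}s-F(x)-\tau(\theta)\ge\frac{1-\lambda(x)-\lambda(\theta)}s\ge\frac{1-3/K}s.$$
Let $O(x)$ be the set of slots that are open to $x$ and lie on lines other than $\theta$. By (2) and $\alpha\ge4/K$,
$$\pi_S(O(x))\ge\frac{(1-\alpha)(1-4/K)}s\ge\frac{1-2\alpha}s.$$
The right-hand side is the probability of applicant $x$ under $\nu_\theta$. Let this applicant report a slot drawn from $\pi_S$ conditioned on $O(x)$. The sets $O(x)$ for $x\in\theta$ are disjoint. Thus the non-overloaded applicants together put at most $\pi_S(\ell,j)$ probability on each slot $(\ell,j)$.

**Step 4: routing the decoys.** The part of $\pi_S$ on slots that remains unused has total mass at least $(1-\alpha)-(1-2\alpha)=\alpha$. Scale it down to a measure $\psi$ of total mass exactly $\alpha$. The vector $sL\cdot\psi$ has entries in $[0,1]$ and sum $q$. It is therefore the expected indicator vector of a random set of $q$ slots.

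Draw this set and match it to the decoys by Lemma 5.4(ii). A matched decoy reports its slot, and the other $q$ decoys report $z$. Each decoy has probability $1/(sL)$. So the decoys contribute exactly $\psi$ on the slots and exactly $\alpha$ on $z$.

Apart from the overloaded applicants, the tests now contribute a measure that is pointwise at most $\pi_S$. Hence, for a line $\theta$ that is not heavy, $\mathrm{TV}(\pi_{S,\theta},\pi_S)$ is at most $1/s$ times the number of overloaded points on $\theta$. Each point lies on $s$ of the $n$ lines, so
$$\mathbb E_\theta\,\mathrm{TV}(\pi_{S,\theta},\pi_S)\le\frac{K^2/2+K}n\le\kappa.$$
This proves (c).

**Putting it together.** Let $B=n/(8K^2)\ge1$ and $\rho=B/T_0$. We have $C\le6nL$, so $4CB/\kappa\le n^3L\le\Delta^6\le T_0$, and Lemma 5.1 allows this $\rho$. Moreover, $4\kappa B=1/2$ and $c\omega\le10c/K\le1/4$. By Lemma 4.1,
$$A\ge\frac{dB}4=\frac{dn}{32K^2}=\Omega\Big(\frac{d\Delta^2}{c^{10}\ln^2\Delta}\Big).\qquad\square$$

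### 5.3 Upper Bound: Patched Exponential Weights

We now show that a quadratic additive term suffices. As observed by Ahmadi et al. (2023) and used by Hutton et al. (2026), an agent known not to have moved reveals the loss of every hypothesis. In particular, this holds for rejected agents. Very rare rejections lead to large importance weights, and first-order bandit algorithms handle the analogous problem by rounding small probabilities to zero (see Allen-Zhu et al., 2018).

We do the rounding by *patching* a sampled hypothesis, so that it accepts every vertex that is rarely rejected. The difficulty is that a patch also accepts up to about $\Delta^2$ nearby vertices, and may destroy the rejections from which we need to learn. To preserve them, we occasionally start from the union of two sampled hypotheses. This squares all rejection probabilities, so a vertex that is rejected $\Delta$ times more often than a rare one is now rejected $\Delta^2$ times more often.

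---

**Algorithm 1: Patched exponential weights.**

Set $D=\Delta+1$, $\gamma=\varepsilon/20$, $\delta=\gamma/D$, $\delta_0=\gamma/(2D^2)$, and $\eta=\gamma^4/(2D^2)$. In round $t$:

1. Let $\mu(h)\propto\exp(-\eta\sum_{t'<t}Y_{t'}(h))$ be a distribution on $\mathcal H$. Let $R(u)$ be the set of hypotheses that reject $u$, and let $q(u)=\mu(R(u))$. Let $U(v)$ be the union of the sets $R(u)$ with $v\in N[u]$ and $q(u)<\delta$.
2. Draw $g_1,g_2,\dots$ independently from $\mu$. The *base classifier* is $g_1$ with probability $1-\gamma$, and $\max\{g_1,g_2\}$ with probability $\gamma$.
3. For each $u$ with $q(u)<\delta_0$ that the base classifier rejects, take the least $j\ge3$ such that $g_j$ accepts $u$. Make positive the vertices of $N[u]$ on which $g_j$ is positive. Publish the resulting classifier $h_t$. Let $r(u)$ denote the probability, over Steps 2 and 3, that $h_t$ rejects $u$.
4. Observe $(v,y)$ and define the estimate $Y_t$ as follows.
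   - If $y=+1$ and $h_t(v)=+1$, set $Y_t(h)=0$.
   - If $y=+1$ and $h_t(v)=-1$, set $Y_t(h)=\mathbf 1\{h\in R(v)\}/q(v)$.
   - If $y=-1$, and either $h_t(v)=+1$ or $q(v)<\delta$, set $Y_t(h)=\mathbf 1\{h\notin U(v)\}$.
   - Otherwise, set $Y_t(h)=1$ for $h\notin R(v)$, and $Y_t(h)=-(1-r(v))/r(v)$ for $h\in R(v)$.

---

**Theorem 5.5.** *Suppose all in-degrees and out-degrees are at most $\Delta$, and let $\varepsilon\in(0,1]$. At every horizon, against every adaptive adversary with arbitrary tie-breaking, Algorithm 1 satisfies*
$$\mathbb E[\mathsf{Mistake}]\le(1+\varepsilon)\,\mathbb E[\mathsf{OPT}]+O\big(\varepsilon^{-4}(\Delta+1)^2\ln|\mathcal H|\big).$$

*Proof.* Fix a round, and condition on the history and on the agent $(u,y)$. Write $q=q(u)$ and $r=r(u)$. We first claim that
$$r\le q,\qquad 1-r\le(1+2\gamma)(1-q),\qquad r=0\ \text{ if }q<\delta_0,\qquad r\ge\gamma\delta^2/2\ \text{ if }q\ge\delta.\tag{3}$$
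The first statement holds because $h_t\ge g_1$, and the third holds by Step 3.

For the second, note that at most $D^2$ vertices $u'$ have $N[u']\cap N[u]\ne\emptyset$. A patch taken from $g_j$ meets $N[u]$ only if $g_j$ accepts $u$ and some such $u'$ with $q(u')<\delta_0$ is rejected by the $j-2$ hypotheses $g_1,g_3,\dots,g_{j-1}$. So a patch meets $N[u]$ with probability at most
$$(1-q)D^2\sum_{j\ge3}\delta_0^{\,j-2}\le\gamma(1-q).$$
The base classifier accepts $u$ with probability at most $(1+\gamma)(1-q)$, and the second statement follows.

For the fourth, suppose the base classifier is $\max\{g_1,g_2\}$. It rejects $u$ with probability $q^2\ge\delta^2$. It needs a patch at one of the vertices $u'$ with probability at most $D^2\delta_0^2=\delta^2/4$. Thus $r\ge\gamma(\delta^2-\delta^2/4)$, which completes the proof of (3).

Let $m_t$ be the conditional probability of a mistake. We next show that, for every $h\in\mathcal H$,
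$$\eta|Y_t(h)|\le\gamma,\qquad\mathbb E\,Y_t(h)\le\mathsf{loss}_t(h),\qquad\mathbb E\langle\mu,Y_t\rangle\ge(1-3\gamma)m_t,\qquad\mathbb E|Y_t(h)|\le\mathbb E\,Y_t(h)+2m_t.\tag{4}$$
By (3), we have $|Y_t(h)|\le\max\{1/\delta_0,\,2/(\gamma\delta^2)\}$, which gives the first inequality. For the others, recall that a rejected agent reports $v=u$, and note that $\mu(U(v))\le D\delta=\gamma$ for every $v$. There are three cases.

1. Suppose $y=+1$. Then $m_t=r$ and $Y_t\ge0$. Also $\mathbb E\,Y_t(h)=(r/q)\,\mathsf{loss}_t(h)$, which we read as $0$ if $q=0$. This is at most $\mathsf{loss}_t(h)$, and its average under $\mu$ is $r$.

2. Suppose $y=-1$ and $q<\delta$. Whichever $v\in N[u]$ is reported, we have $R(u)\subseteq U(v)$. So $0\le Y_t(h)\le\mathsf{loss}_t(h)$ and $\langle\mu,Y_t\rangle\ge1-\gamma$.

3. Suppose $y=-1$ and $q\ge\delta$. Then $m_t=1-r$. If $h\notin R(u)$, then $0\le Y_t(h)\le1=\mathsf{loss}_t(h)$. If $h\in R(u)$, then the positive part of $Y_t(h)$ has mean at most $m_t$, and the negative part has mean exactly $m_t$. This gives the second and fourth inequalities. Finally, by (3),
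$$\mathbb E\langle\mu,Y_t\rangle\ge m_t(1-\gamma)+r(1-q)-qm_t=(1-q)-\gamma m_t\ge(1-3\gamma)m_t.$$

Given (4), a standard potential argument, which we include in Appendix A.2, shows that
$$(1-8\gamma)\,\mathbb E[\mathsf{Mistake}]\le(1+\gamma)\,\mathbb E[\mathsf{OPT}]+\frac{2\ln|\mathcal H|}\eta.\tag{5}$$
Since $(1+\gamma)/(1-8\gamma)\le1+\varepsilon$, the theorem follows. $\square$

## 6 Conclusion and Open Problems

We have determined, up to logarithmic factors, the additive cost of replacing the factor $\Delta$ in the mistake bound of Ahmadi et al. (2023) by a constant. On directed graphs the cost is $\sqrt{T\ln|\mathcal H|}$, and any constant-factor improvement over $\Delta$ already incurs it. On undirected graphs the cost is $\Delta^2\ln|\mathcal H|$. Thus the in-degree, which plays no role in their deterministic bound, decides whether a randomized learner can improve that bound without depending on the horizon.

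Three questions remain. The first is the full tradeoff on undirected graphs when $c$ is polynomial in $\Delta$. We have not optimized the power $c^{10}$ in Theorem 5.3, and the theorem improves on the linear lower bound only for $c$ below roughly $\Delta^{1/10}$. The second is whether that theorem holds with fixed tie-breaking, which we have shown only for factors close to $1$. The third is the optimal dependence on $\varepsilon$ in Theorem 5.5.

## A Supplementary Materials

### A.1 Proof of Lemma 5.4

We use the Chernoff bound that a binomial variable of mean $m$ exceeds $2m$ with probability at most $e^{-m/3}$.

For (i), choose all values $f_j(x)$ independently and uniformly. The number of agreements between two points is binomial with mean $L/(2K^2)\ge6\ln n$. It exceeds $L/K^2$ with probability at most $n^{-2}$. A union bound over the $\binom n2$ pairs proves the claim.

For (ii), put each of the $nL$ slots into each $\Gamma_i$ independently with probability $s/(2n)$. Since $2q\le sL$, the probability that some set has more than $sL$ slots is at most $sL\,e^{-sL/6}<1/2$.

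By Hall's theorem, the matching property can fail only if some $t\le q$ slots together meet at most $t-1$ of the sets. In that case, at least $q$ other sets avoid all $t$ slots. The probability of failure is therefore at most
$$\sum_{t\ge1}\Big(nL\cdot2q\cdot e^{-qs/(2n)}\Big)^t.$$
We have $qs/(2n)\ge2L/K\ge24K\ln n$. Since $K^2\le n/8$, we also have $L\le n^2$, and so $nL\cdot2q\le n^6$. The sum is thus less than $1/2$, and both requirements hold together with positive probability. $\square$

### A.2 Proof of Inequality (5)

We use the bound $e^x\le1+x+\gamma|x|$ for $|x|\le\gamma$. Let $\mathbb E_t$ denote the conditional expectation used in (4), and let $W_t=\sum_h\exp(-\eta\sum_{t'<t}Y_{t'}(h))$. By (4),
$$\mathbb E_t\ln\frac{W_{t+1}}{W_t}\le-\eta\,\mathbb E_t\langle\mu,Y_t\rangle+\eta\gamma\,\mathbb E_t\langle\mu,|Y_t|\rangle\le-\eta\big((1-\gamma)(1-3\gamma)-2\gamma\big)m_t\le-\eta(1-6\gamma)m_t.$$
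We have $W_1=|\mathcal H|$ and $W_{T+1}\ge\exp(-\eta\min_h\sum_tY_t(h))$. Summing over $t$, and using $\mathbb E\sum_tm_t=\mathbb E[\mathsf{Mistake}]$, gives
$$(1-6\gamma)\,\mathbb E[\mathsf{Mistake}]\le\mathbb E\Big[\min_h\sum_tY_t(h)\Big]+\frac{\ln|\mathcal H|}\eta.\tag{6}$$

It remains to compare the estimates with the true losses. For each $h$, (4) also gives
$$\mathbb E_t\,e^{\eta Y_t(h)}\le\exp\big(\eta(1+\gamma)\,\mathsf{loss}_t(h)+2\eta\gamma m_t\big).$$
Hence the quantity
$$Z(h)=\sum_t\big(Y_t(h)-(1+\gamma)\,\mathsf{loss}_t(h)-2\gamma m_t\big)$$
satisfies $\mathbb E\,e^{\eta Z(h)}\le1$. By Jensen's inequality, $\mathbb E\max_hZ(h)\le\ln|\mathcal H|/\eta$. Evaluating $Z$ at the best hypothesis in hindsight yields
$$\mathbb E\Big[\min_h\sum_tY_t(h)\Big]\le(1+\gamma)\,\mathbb E[\mathsf{OPT}]+2\gamma\,\mathbb E[\mathsf{Mistake}]+\frac{\ln|\mathcal H|}\eta.$$
Substituting this into (6) proves (5). $\square$
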